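\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\td}{\stackrel{d}{\rightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\Large A Short Proof of the Limit Theorems for Schott's and Mao's Tests of Complete Independence}

\vspace{20pt}

{\small
\noindent{\bf Abstract.}
Suppose that $n$ observations are drawn from a $p$-dimensional normal distribution with independent components. Chang and Qi (2017) showed that the test statistics of Schott (2005) and Mao (2014) are asymptotically normal whenever $n$ and $p$ both diverge, and that a chi-square approximation with $p(p-1)/2$ degrees of freedom holds uniformly in $p\ge2$ as $n\to\infty$. We derive all of these results from one inequality: at each fixed argument, the characteristic function of either standardized statistic is within $O(n^{-1/2})$ of that of the standardized chi-square variable, with an explicit bound free of $p$. The proof rests on the Cauchy--Schwarz inequality and Taylor's formula. It needs no martingale central limit theorem and no moment of the summands beyond the second, and it treats both statistics and all dimensions at once.
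}

\section{Introduction}

Many data sets contain as many variables as observations, or far more. A test intended for such data is easiest to use if one approximation to its null distribution is valid for every ratio of the dimension to the sample size. This paper gives an elementary explanation of why two well-known tests of independence have this property.

Let $\mathbf{x}_k=(x_{k1},\dots,x_{kp})'$, $1\le k\le n$, be a random sample from the normal distribution $N_p(\boldsymbol{\mu},\boldsymbol{\Sigma})$, where $\boldsymbol{\Sigma}$ is positive definite. The hypothesis of complete independence is
\begin{equation}\label{null}
H_0:\ \boldsymbol{\Sigma}\ \mbox{is diagonal}.
\end{equation}
With $\bar x_i=n^{-1}\sum_{k=1}^nx_{ki}$, the sample correlation coefficients are
\[
r_{ij}=\frac{\sum_{k=1}^n(x_{ki}-\bar x_i)(x_{kj}-\bar x_j)}
{\sqrt{\sum_{k=1}^n(x_{ki}-\bar x_i)^2\,\sum_{k=1}^n(x_{kj}-\bar x_j)^2}} .
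\]
Throughout, $N=p(p-1)/2$ is the number of pairs $j<i$.

The likelihood ratio test of \eqref{null} is based on the determinant of $(r_{ij})$, which vanishes when $p\ge n$. Schott (2005) and Mao (2014) avoid this obstacle by using, respectively,
\[
t_{np}=\sum_{1\le j<i\le p}r_{ij}^2
\qquad\mbox{and}\qquad
T_{np}=\sum_{1\le j<i\le p}\frac{r_{ij}^2}{1-r_{ij}^2}.
\]
They obtain normal limits under \eqref{null} when $p/n$ has a finite positive limit. Chang and Qi (2017) show that $n,p\to\infty$ is enough, and they add a chi-square approximation that is valid for all $p\ge2$.

The proof of Chang and Qi has three parts. For $T_{np}$ they apply the martingale central limit theorem of McLeish (1974), using formulas from Mao (2014) for fourth-order mixed moments of the summands. For $t_{np}$ they apply a martingale theorem from Hall and Heyde (1980), after estimating the fourth moments and the fluctuation of the conditional variance. For fixed $p$ they use the multivariate central limit theorem.

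Schott's statistic has also been studied in other settings. After the roles of $n$ and $p$ are exchanged, it is the sign statistic for sphericity, or Bingham's statistic. In that form its asymptotic normality, with no restriction on the relative rates, appears in Paindaveine and Verdebout (2016, Theorem 2.5). For heavy-tailed populations, see Jiang and Pham (2025), Chen, Pan and Wang (2026) and Heiny, Hu and Seo (2026). One may also regard $t_{np}$ and $T_{np}$ as degenerate $U$-statistics and appeal to Hall (1984) or de Jong (1987). This moves the martingale argument into the cited theorem. Fourth-order conditions must still be checked, and fixed $p$ must still be treated separately.

In this paper we compare each statistic directly with a sum of $N$ independent chi-square variables. We add the $p$ variables one at a time and show that the conditional characteristic function of each new row of correlations is nearly constant. Its variance can be written exactly by taking two independent copies of the new variable. This device is modelled on the second-moment argument by which Chung, Graham and Wilson (1989) count subgraphs of a quasi-random graph. Related row-by-row arguments are used for random geometric graphs by Brennan, Bresler and Nagaraj (2020) and Liu and R\'acz (2023). Our contribution is to apply the device to the complex exponentials of the summands, for which the errors add up to a bound that does not depend on $p$.

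Section~\ref{main} states the results and Section~\ref{proofs} proves them. The tests themselves are unchanged, so we refer to Chang and Qi (2017, Section 3) for simulations.

\section{Main Results}\label{main}

For $n\ge7$ and $p\ge2$, the standardized statistics are
\begin{align*}
t_{np}^*&=\frac{t_{np}-N/(n-1)}{\tau_{np}}, &\tau_{np}^2&=\frac{2N(n-2)}{(n-1)^2(n+1)},\\
T_{np}^*&=\frac{T_{np}-N/(n-4)}{\sigma_{np}}, &\sigma_{np}^2&=\frac{2N(n-3)}{(n-4)^2(n-6)}.
\end{align*}
Let $\chi_N^2$ be a chi-square variable with $N$ degrees of freedom, and put $Y_N=(\chi_N^2-N)/\sqrt{2N}$. The first theorem is a finite-sample comparison with $Y_N$.

\begin{theorem}\label{cf}
Assume \eqref{null}, and let $S_{np}$ be either $t_{np}^*$ or $T_{np}^*$. For all $n\ge7$, $p\ge2$ and $\theta\in\mathbb{R}$,
\begin{equation}\label{bound}
\bigl|Ee^{\ii\theta S_{np}}-Ee^{\ii\theta Y_N}\bigr|\le(|\theta|+3\theta^2)\sqrt{\frac{6}{n-3}} .
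\end{equation}
\end{theorem}

The second theorem follows from the first in a few lines. It comprises Theorems 2.1, 2.2 and 2.3 of Chang and Qi (2017). As in that paper, define
\[
t_{np}^c=\sqrt{2N}\,t_{np}^*+N,\qquad T_{np}^c=\sqrt{2N}\,T_{np}^*+N .
\]

\begin{theorem}[Chang and Qi]\label{limits}
Assume \eqref{null}.

\noindent{\rm(i)} If $p=p_n\to\infty$ as $n\to\infty$, then $t_{np}^*\td N(0,1)$ and $T_{np}^*\td N(0,1)$.

\noindent{\rm(ii)} If $S_{np}^c$ is either $t_{np}^c$ or $T_{np}^c$, then
\begin{equation}\label{uniform}
\sup_{p\ge2}\,\sup_x\bigl|P(S_{np}^c\le x)-P(\chi^2_{p(p-1)/2}\le x)\bigr|\to0\quad\mbox{as }n\to\infty .
\end{equation}
\end{theorem}

In particular, the test that rejects \eqref{null} when $S_{np}^c$ exceeds the upper $\alpha$ quantile of $\chi_N^2$ has size tending to $\alpha$, whatever the sequence $p=p_n\ge2$.

\section{Proofs}\label{proofs}

For complex random variables write $\|X\|=(E|X|^2)^{1/2}$ and $\Cov(X,Y)=E(X\overline{Y})-EX\,\overline{EY}$. The Cauchy--Schwarz inequality gives $|\Cov(X,Y)|\le\|X\|\,\|Y\|$. We also use $|e^{\ii a}-e^{\ii b}|\le|a-b|$ for real $a$ and $b$.

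Like the earlier proofs, ours starts from the classical representation
\[
r_{ij}=w_i'w_j,
\]
where $w_1,\dots,w_p$ are independent and uniform on the unit sphere of $\mathbb{R}^{n-1}$. Indeed, under \eqref{null} the centered columns $(x_{kj}-\bar x_j)_{1\le k\le n}$ are independent isotropic normal vectors with mean zero in the hyperplane orthogonal to $(1,\dots,1)'$, and $w_j$ is the direction of the $j$th one.

\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{cf}.}
Put $\delta=\sqrt{6/(n-3)}$ and $s=\theta/\sqrt N$. Let $z$ be a standard normal vector in $\mathbb{R}^{n-1}$. Then $w=z/|z|$ is uniform on the sphere and independent of $|z|$.

\medskip
\textit{Step 1. One summand.}
Let $f(r)=r^2$ in Schott's case and $f(r)=r^2/(1-r^2)$ in Mao's case; the values at $r=\pm1$ are immaterial. For a unit vector $u$, set $F=f(u'w)$ and $\xi=u'z$. The law of $(F,\xi)$ does not depend on $u$, and $\xi\sim N(0,1)$.

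In Schott's case $\xi^2=F|z|^2$ is a product of independent factors, with $E|z|^2=n-1$ and $E|z|^4=(n-1)(n+1)$. Hence
\[
EF=\frac1{n-1},\qquad \Var F=\frac{2(n-2)}{(n-1)^2(n+1)},\qquad \Cov(F,\xi^2)=(n-1)\Var F .
\]
In Mao's case $F=\xi^2/D$, where $D=|z|^2-\xi^2\sim\chi^2_{n-2}$ is independent of $\xi$, with $ED^{-1}=1/(n-4)$ and $ED^{-2}=1/\{(n-4)(n-6)\}$. Hence
\[
EF=\frac1{n-4},\qquad \Var F=\frac{2(n-3)}{(n-4)^2(n-6)},\qquad \Cov(F,\xi^2)=\frac2{n-4}.
\]
So the correlation $c$ between $F$ and $\xi^2$ is positive, and $1-c^2$ equals $3/(n+1)$ or $3/(n-3)$, respectively.

Set $h=(f-EF)/\sqrt{\Var F}$ and $q(x)=(x^2-1)/\sqrt2$. In both cases $S_{np}=N^{-1/2}\sum_{j<i}h(w_i'w_j)$, the variables $h(u'w)$ and $q(u'z)$ have mean $0$ and variance $1$, and
\begin{equation}\label{one}
\|h(u'w)-q(u'z)\|^2=2(1-c)\le2(1-c^2)\le\delta^2 .
\end{equation}
From now on the two cases need not be distinguished.

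\medskip
\textit{Step 2. Two summands.}
Let $g(r)=e^{\ii sh(r)}$. For unit vectors $u$ and $v$, put
\[
\varphi=E\,g(u'w),\qquad \psi(u,v)=E\,g(u'w)\overline{g(v'w)},
\]
and note that $\varphi$ does not depend on $u$. Write $v=\rho u+\sqrt{1-\rho^2}\,v_0$, where $\rho=u'v$ and $v_0$ is a unit vector orthogonal to $u$. We compare
\[
A=h(u'w),\quad B=h(v'w)\qquad\mbox{with}\qquad A_0=q(u'z),\quad B_0=q(v_0'z).
\]
Since $E\,q(v'z)q(v_0'z)=(v'v_0)^2=1-\rho^2$, we have $\|q(v'z)-B_0\|=\sqrt2\,|\rho|$. Thus \eqref{one} gives $\|A-A_0\|\le\delta$ and $\|B-B_0\|\le\delta+\sqrt2\,|\rho|$. Because $A_0$ and $B_0$ are independent,
\begin{align*}
\psi(u,v)-|\varphi|^2&=\Cov(e^{\ii sA},e^{\ii sB})\\
&=\Cov(e^{\ii sA}-e^{\ii sA_0},\,e^{\ii sB}-1)+\Cov(e^{\ii sA_0}-1,\,e^{\ii sB}-e^{\ii sB_0}).
\end{align*}
As $\|B\|=\|A_0\|=1$, the modulus of this is at most $s^2(2\delta+\sqrt2\,|\rho|)$.

Now take $U$ and $V$ uniform on the sphere, independent of each other and of everything else, and let $\Psi=\psi(U,V)$. Conditioning on $w$ shows that $E\Psi=|\varphi|^2$. Since $2E(U'V)^2=2/(n-1)\le\delta^2$, we obtain
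\begin{equation}\label{two}
\|\Psi-E\Psi\|\le3\delta s^2 .
\end{equation}

\medskip
\textit{Step 3. Adding one row.}
Let $\Pi_k=\prod_{1\le j<i\le k}g(w_i'w_j)$, so that $\Pi_1=1$, $\Pi_p=e^{\ii\theta S_{np}}$ and $|\Pi_k|=1$. For $1\le k<p$, integrating out $w_{k+1}$ gives $E\Pi_{k+1}=E(\Pi_kG_k)$, where
\[
G_k=E\Bigl(\prod_{j=1}^kg(U'w_j)\Bigm|w_1,\dots,w_k\Bigr).
\]
Given $U$ and $V$, the vectors $w_1,\dots,w_k$ are independent and uniform. Therefore
\[
EG_k=\varphi^k,\qquad E|G_k|^2=E\prod_{j=1}^kg(U'w_j)\overline{g(V'w_j)}=E\Psi^k .
\]
For $a$ and $b$ in the closed unit disc, Taylor's formula along the segment joining them gives $|a^k-b^k-kb^{k-1}(a-b)|\le k^2|a-b|^2$. Take $a=\Psi$ and $b=E\Psi$. The linear term has mean zero, so
\[
\|G_k-\varphi^k\|^2=E\Psi^k-(E\Psi)^k\le k^2\|\Psi-E\Psi\|^2 .
\]
Together with \eqref{two}, this yields
\[
|E\Pi_{k+1}-\varphi^kE\Pi_k|=\bigl|E\{\Pi_k(G_k-\varphi^k)\}\bigr|\le3\delta s^2k .
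\]
Iterate over $k=1,\dots,p-1$. Since $|\varphi|\le1$ and $1+2+\dots+(p-1)=N$,
\begin{equation}\label{three}
|Ee^{\ii\theta S_{np}}-\varphi^N|\le3\delta s^2N=3\delta\theta^2 .
\end{equation}

\medskip
\textit{Step 4. Independent summands.}
Let $(L,L_0)$ be the sum of $N$ independent copies of $(A,A_0)$. Then $Ee^{\ii sL}=\varphi^N$, and $L_0/\sqrt N$ has the law of $Y_N$. As $A-A_0$ has mean zero,
\[
|\varphi^N-Ee^{\ii\theta Y_N}|\le|s|\,\|L-L_0\|=|s|\sqrt N\,\|A-A_0\|\le\delta|\theta| .
\]
Adding this to \eqref{three} proves \eqref{bound}. \hfill$\blacksquare$

\vspace{10pt}
\noindent{\bf Proof of Theorem~\ref{limits}.}
By \eqref{bound} and L\'evy's continuity theorem, if $Y_N$ converges in distribution along a sequence of pairs $(n,p)$ with $n\to\infty$, then $S_{np}$ converges to the same limit. When $p\to\infty$, the central limit theorem for i.i.d.\ variables gives $Y_N\td N(0,1)$. This proves (i).

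The inner supremum in \eqref{uniform} equals $\sup_x|P(S_{np}\le x)-P(Y_N\le x)|$. If (ii) failed, this quantity would stay above some $\varepsilon>0$ along a sequence of pairs $(n,p)$ with $n\to\infty$. Pass to a subsequence on which $p$ is constant or tends to infinity. Either way $Y_N$, and hence $S_{np}$, converges in distribution to a law with a continuous distribution function. Convergence of distribution functions to a continuous one is uniform (P\'olya's theorem), so the quantity tends to zero. This contradiction proves (ii). \hfill$\blacksquare$

\end{document}
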